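# Exact Sampling with a Fixed Number of Deterministic Particles via Single-Loop Descent-Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic particle samplers move $N$ particles along a velocity field that is fitted to the same particles by score matching. In practice the field receives only a few gradient steps per move, and it has been unknown whether this procedure converges. Existing guarantees assume an accurate field or solve a regularized fitting problem exactly, and they need $N\to\infty$. We settle the question for velocity models that are linear in their weights. For a sufficiently rich model, we prove that the time-averaged empirical measure of the continuous-time sampler converges *exactly* to the target. This holds from almost every initialization, for *every* learning rate and *every* number of particles, including $N=1$. No noise is injected, and the target need not be log-concave. With a suitable initialization variance, averages of regular observables converge at the rate $O((NT)^{-1/2})$ in the time $T$, and at the rate $O(1/T)$ when the quadratic term of the loss is dropped. On the torus of dimension $d\ge4$ we obtain the Wasserstein rate $T^{-1/(d-1)}$, which is optimal for particles of bounded mean speed. We also give a high-probability guarantee in discrete time.

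## 1. Introduction

Particle-based variational inference, popularized by the Stein variational gradient descent (SVGD) of Liu & Wang (2016), approximates a target $\pi\propto e^{-V}$ by particles that follow a deterministic velocity field. The ideal field is the negative Wasserstein gradient of the relative entropy (Jordan et al., 1998). It involves the unknown score of the particle distribution, so it must be estimated from the particles. A common approach is to train a model for it by score matching (Hyvärinen, 2005). This approach is used for Bayesian inference (di Langosco et al., 2021; Dong et al., 2023; Cheng et al., 2023; Ilin et al., 2025) and for solving Fokker–Planck equations (Maoutsa et al., 2020; Boffi & Vanden-Eijnden, 2023).

The theory does not yet cover these methods as they are run. To our knowledge, convergence results with a trained field concern infinitely many particles, and they assume that the field is accurate or that training is fast enough to keep it so. Finite-particle results concern kernel methods whose fitting problem has a closed-form solution. After the first bounds of Shi & Mackey (2023) and Das & Nagaraj (2023), Banerjee et al. (2025) proved the rate $N^{-1/2}$ in kernel Stein discrepancy for time-averaged SVGD. The preprint arXiv:2612.41400 obtains this rate under weaker assumptions. He et al. (2026) treat regularized SVGD and reach the Fisher information under a source condition along the trajectory. All these bounds retain an error at fixed $N$, however long the method runs. The known way to remove it is to add Brownian noise (Gallego & Ríos Insua, 2018). It has therefore remained open whether a noise-free sampler converges when its field is trained alongside finitely many particles.

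In this paper, we study the *single-loop sampler*, in which the particles descend and the weights ascend simultaneously. A two-timescale analysis is impossible here, because the score-matching objective of a rich model is unbounded on any finite set of points. We use two other facts. First, the weights record the accumulated violation of Stein's identities, so a persistent bias would make them grow linearly in time. Second, such growth would expand phase-space volume so quickly that only a null set of initial conditions can exhibit it.

Both ingredients have precedents. Slowly growing weights imply moment matching in herding (Welling, 2009), which uses a global maximization at each step. With finitely many weights and no quadratic term, our dynamics is a deterministic thermostat (Nosé, 1984; Hoover, 1985; Kusnezov et al., 1990). Thermostats preserve the product of the target and a Gaussian, but their time averages can be wrong (Legoll et al., 2007). Gaussian invariant laws for a memory field also appear for self-repelling diffusions (Tarrès et al., 2012; Benaïm et al., 2015; Benaïm & Gauthier, 2017), and Ye et al. (2020) add Stein repulsion from past samples to Langevin dynamics. These processes are driven by noise. The score-matching sampler has no noise and does not preserve such a product law.

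**Contributions.**

- We prove almost sure convergence of the time-averaged empirical measure to $\pi$, for every number of particles, learning rate and initialization variance (Theorem 3.5). No accuracy assumption is placed on the learned field.
- We give finite-time bounds with no error floor at fixed $N$ and no dependence on the width of the model (Theorem 3.6). We also give matching upper and lower bounds in Wasserstein distance (Theorem 3.7).
- We analyze the algorithm that takes one gradient step per particle move. With a single particle it attains the Monte Carlo rate in the number of gradient evaluations, up to a logarithm, for observables represented by the model (Theorem 3.9).

The results are limited to models that are linear in the trained weights, such as kernel expansions and networks with frozen hidden layers. The constants in the rates can be exponential in the dimension or in the height of an energy barrier.

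**Notations.** The state space $\mathbb X$ is $\mathbb R^d$ or the product $\mathbb T^d$ of $d$ unit circles. We write $|\cdot|$ for the Euclidean and $\ell^2$ norms, $\mu(f)=\int f\,d\mu$, and $\operatorname{osc}\psi=\sup\psi-\inf\psi$. The 1-Wasserstein distance is $\mathcal W_1$. Appendix A lists the remaining symbols.

## 2. Preliminary

### 2.1 Stein Operator

Let $\pi=e^{-V}dx$ be a probability measure on $\mathbb X$. We always assume the following.

**(A1)** $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le L$.

The Stein operator (Gorham & Mackey, 2015) and the Langevin generator are
$$\mathcal Ag=\nabla\cdot g-\langle\nabla V,g\rangle,\qquad \mathcal L\psi=\mathcal A\nabla\psi .$$

**Fact 2.1.** *If a probability measure $\mu$ satisfies $\mu(\mathcal L\psi)=0$ for all $\psi\in C_c^\infty(\mathbb X)$, then $\mu=\pi$.*

Indeed, by Echeverría's theorem (Ethier & Kurtz, 1986, Theorem 4.9.17), $\mu$ is invariant for the diffusion $dY=-\nabla V(Y)\,dt+\sqrt2\,dB$. This diffusion has positive transition densities, so $\pi$ is its only invariant law.

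### 2.2 Wasserstein Gradient and Score Matching

For a smooth positive density $\mu$, the negative Wasserstein gradient of $\mathrm{KL}(\cdot\,\|\,\pi)$ at $\mu$ is $v^\star=\nabla\log(\pi/\mu)$. Integration by parts gives
$$\mu\big(\mathcal Av-\tfrac12|v|^2\big)=\tfrac12\mu\big(|v^\star|^2\big)-\tfrac12\mu\big(|v-v^\star|^2\big).$$
Thus $v^\star$ maximizes the left side. That expression also makes sense for an empirical measure, which is why it serves as the training objective.

### 2.3 Velocity Models

We use models $v_\theta=\sum_j\theta_j\phi_j$ with finitely or countably many features $\phi_j\in C^2(\mathbb X;\mathbb R^d)$. We always assume the following.

**(A2)** The functions $|\phi_j|$, $\|\nabla\phi_j\|_F$, $|\nabla\cdot\phi_j|$ and $|\nabla(\nabla\cdot\phi_j)|$ are bounded by $b_j$, where $(b_j)$ is positive, nonincreasing and summable.

The weights lie in the Banach space $\Theta$ with norm $\|\theta\|_b=\sum_jb_j|\theta_j|$. This space contains $\ell^2$ and almost every i.i.d. Gaussian sequence. Set
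$$S=\sup_x\sum_j|\phi_j(x)|^2,$$
and let $\mathbb V$ be the set of finite linear combinations of features. The next two conditions are needed only for Theorem 3.5.

**(A3)** For all $\psi\in C_c^\infty(\mathbb X)$ and $\varepsilon>0$, some $g\in\mathbb V$ satisfies $|g-\nabla\psi|\le\varepsilon$ and $|\nabla\cdot g-\Delta\psi|\le\varepsilon$ everywhere.

**(A4)** If $\mathbb X=\mathbb R^d$, there are $g_\circ\in\mathbb V$ and $C_\circ<\infty$ with $\mathcal Ag_\circ(x)\ge|x|-C_\circ$ for all $x$.

Section 4 gives one family of features that satisfies (A2)–(A4) for all dissipative targets.

## 3. Descent-Ascent Formulation for Particle Sampling

For $\gamma\ge0$, define
$$\mathcal J(\mu,\theta)=\mu\Big(\mathcal Av_\theta-\frac\gamma2|v_\theta|^2\Big).$$
The choice $\gamma=1$ is score matching. Given particles $X_1(t),\dots,X_N(t)$, write
$$\hat\mu_t=\frac1N\sum_{i=1}^N\delta_{X_i(t)},\qquad \bar\mu_T=\frac1T\int_0^T\hat\mu_t\,dt .$$

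### 3.1 Existing Approach: Solving the Inner Problem

Under (A3), $\sup_\theta\mathcal J(\hat\mu_t,\theta)=\infty$, since a gradient field can vanish at every particle and have arbitrarily large divergence there. Kernel methods therefore subtract a penalty $\frac\nu2|\theta|^2$ and maximize exactly. SVGD corresponds to $(\gamma,\nu)=(0,1)$, and regularized SVGD to $\gamma=1-\nu$.

For SVGD, Banerjee et al. (2025, Theorem 1) bound the time average of the expected squared kernel Stein discrepancy by $K/(NT)+C/N$. Here $K$ is the initial relative entropy with respect to $\pi^{\otimes N}$. The error at fixed $N$ is real: with one particle and a radial kernel, SVGD is gradient descent on $V$.

### 3.2 Our Approach: The Single-Loop Sampler

We drop the penalty and do not solve the inner problem. For a learning rate $\kappa>0$, the sampler is
$$\dot X_i=v_\theta(X_i),\qquad \dot\theta_j=\kappa\,\partial_{\theta_j}\mathcal J(\hat\mu_t,\theta)=\frac\kappa N\sum_{i=1}^N\Big[\mathcal A\phi_j(X_i)-\gamma\langle\phi_j(X_i),v_\theta(X_i)\rangle\Big].\tag{1}$$
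The initial weights are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the particles. Nothing is random after time zero. We write
$$\lambda=\frac\kappa N,\qquad u(T)=\theta(T)-\theta(0),\qquad \mathcal E_T=\frac1N\sum_i\int_0^T|\dot X_i|^2\,dt,$$
and $\mathbb P_\sigma=\pi^{\otimes N}\otimes\bigotimes_j\mathcal N(0,\sigma^2)$.

### 3.3 Convergence Analysis

The first lemma lets us compute with finitely many weights. The *$M$-truncation* of (1) replaces $\phi_j$ by zero for $j>M$.

**Lemma 3.1 (Well-posedness).** *From every point of $\mathbb X^N\times\Theta$, system (1) and its truncations have unique solutions for all times. As $M\to\infty$, the truncated solutions converge to the solution of (1) in $\mathbb X^N\times\Theta$, uniformly on bounded time intervals.*

The second lemma relates the weights to the sampling error. The quadratic term of the loss contributes a line integral, which telescopes for gradient fields. Let $\omega=1+|\nabla V|$ and
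$$Z_T=\frac1N\sum_i\int_0^T\big(\omega(X_i)+\gamma|\dot X_i|\big)\,dt .$$

**Lemma 3.2 (The weights record the error).** *We have $|u_j(T)|\le\kappa b_jZ_T$. For every $c\in\ell^2$,*
$$\bar\mu_T(\mathcal Av_c)=\frac{\langle c,u(T)\rangle}{\kappa T}+\frac\gamma{NT}\sum_i\int_0^T\langle v_c(X_i),\dot X_i\rangle\,dt.\tag{2}$$
*If $v_c=\nabla\psi$, the last term equals $\gamma\,(\hat\mu_T(\psi)-\hat\mu_0(\psi))/T$.*

It remains to show that the weights grow sublinearly. We use a change of variables of the kind behind the equality of Jarzynski (1997).

**Lemma 3.3 (Volume inequality).** *Let $\chi=\sigma^{-2}-\lambda^{-1}$, and let $F\ge0$ be a continuous function of finitely many weights. If the initial law is $\mathbb P_\sigma$, then*
$$\mathbb E\Big[F(\theta(T))\exp\Big(\gamma N\mathcal E_T-\frac\chi2\sum_j\big(\theta_j(T)^2-\theta_j(0)^2\big)\Big)\Big]\le e^{\gamma\kappa ST}\,\mathbb E\,F(\theta(0)).$$

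We call the initialization *matched* if $\sigma^2=\lambda$ and the joint law $p_0$ of the particles has $K=\mathrm{KL}(p_0\|\pi^{\otimes N})<\infty$. Comparing the joint law with $\pi^{\otimes N}$ follows Banerjee et al. (2025). Put $K_T=K+\gamma\kappa ST$.

**Lemma 3.4 (Growth of the weights).** *Under matched initialization, $\gamma N\,\mathbb E\,\mathcal E_T\le K_T$. Moreover, every symmetric matrix $0\preceq W\preceq I$ acting on finitely many coordinates satisfies*
$$\mathbb E\langle u(T),Wu(T)\rangle\le8\lambda\,(K_T+\operatorname{tr}W).$$

Our main theorem does not require a matched initialization.

**Theorem 3.5 (Exactness).** *Assume (A1)–(A4). Let $N\ge1$, $\kappa>0$, $\sigma>0$ and $\gamma\ge0$ be arbitrary. For Lebesgue-almost every initial position in $\mathbb X^N$ and almost every draw of the initial weights,*
$$\bar\mu_T\to\pi\quad\text{weakly as }T\to\infty .$$

The next two theorems give rates.

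**Theorem 3.6 (Rate for observables).** *Assume (A1), (A2) and matched initialization. Let $\psi$ be bounded with $\nabla\psi=v_c$ for some $c\in\ell^2$, and let $f$ satisfy $\sup|f-\pi(f)-\mathcal L\psi|\le\varepsilon$. Then*
$$\Big(\mathbb E\,|\bar\mu_T(f)-\pi(f)|^2\Big)^{1/2}\le\varepsilon+|c|\sqrt{\frac{8\gamma S}{NT}+\frac{8(K+1)}{\kappa NT^2}}+\frac{\gamma\operatorname{osc}\psi}{T}.$$
*If $\gamma=0$, the last term is absent and $\mathcal L\psi$ may be replaced by $\mathcal Av_c$ for any $c\in\ell^2$.*

For the Wasserstein rate we use Fourier features on $\mathbb T^d$. Choose one frequency from each pair $\pm k\in\mathbb Z^d\setminus\{0\}$, and attach to it the two features
$$a_k\frac k{|k|}\cos\langle k,x\rangle,\qquad a_k\frac k{|k|}\sin\langle k,x\rangle.\tag{3}$$

**Theorem 3.7 (Optimal Wasserstein rate).** *Let $\mathbb X=\mathbb T^d$ with $d\ge4$, and let $\gamma>0$ and $T\ge1$. Assume (A1) and matched initialization. Use the features (3) with $|k|_\infty\le\Lambda=\lceil T^{1/(d-1)}\rceil$ and $a_k^2\propto|k|^{-3}$, normalized so that $S=1$. Then the particle paths have expected total length at most $CT$, and*
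$$\mathbb E\,\mathcal W_1(\bar\mu_T,\pi)\le C\,T^{-1/(d-1)},$$
*where $C$ depends only on $d,V,N,\kappa,\gamma,K$.*

*Conversely, every random probability measure $\mu$ carried by $N$ curves of expected total length $\ell$ satisfies $\mathbb E\,\mathcal W_1(\mu,\pi)\ge c_0(N+\ell)^{-1/(d-1)}$, where $c_0=c_0(d,V)>0$.*

**Remark 3.8.** (i) Time averaging is unavoidable, because $\hat\mu_t$ has at most $N$ atoms. Theorem 3.5 implies that the particles never settle. It neither assumes nor proves ergodicity of the joint flow.

(ii) For $\gamma>0$, the leading term in Theorem 3.6 does not depend on the learning rate. It has the same order $(NT)^{-1/2}$ as the error of $N$ independent Langevin diffusions. For $\gamma=0$ and $\varepsilon=0$ the error is $O(1/T)$, which is faster than Monte Carlo.

(iii) The difficulty of the target enters through $|c|$, the size of the solution of the Poisson equation in the model. We make no claim of rapid mixing.

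(iv) The lower bound in Theorem 3.7 is a standard covering argument; see Ehler et al. (2021) for approximation of measures by curves. It does not apply to diffusions, whose paths have infinite length.

### 3.4 Discretization and Computational Complexity

An implementation uses $m<\infty$ features and a step size $h$.

> **Algorithm 1: Single-Loop Descent-Ascent Sampler**
>
> Draw $X^0\sim p_0$ and $\theta^0\sim\mathcal N(0,\lambda I_m)$ independently.
>
> For $k=0,\dots,n-1$:
>
> 1. $\theta^{k+1}=\theta^k+h\kappa\,\nabla_\theta\mathcal J\big(\frac1N\sum_i\delta_{X_i^k},\theta^k\big)$;
> 2. $X_i^{k+1}=X_i^k+h\,v_{\theta^{k+1}}(X_i^k)$ for $i=1,\dots,N$.
>
> Return $\bar\mu^n=\frac1{nN}\sum_{k<n}\sum_i\delta_{X_i^k}$.

Suppose a feature and its divergence can be evaluated in time $O(d)$. Then an iteration costs $N$ evaluations of $\nabla V$ and $O(Nmd)$ further operations, and no linear system is solved.

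**Theorem 3.9 (Discrete time).** *Assume (A1), (A2) and $p_0\le e^{K_\infty}\pi^{\otimes N}$. For $\delta\in(0,1)$, set $T=nh$,*
$$B^2=\Big(1+\frac L2\Big)\sum_jb_j^2,\qquad R^2=32\Big(K_\infty+2m+2\gamma\kappa ST+\log\frac{n+1}\delta\Big).$$
*Suppose that $2h\gamma\kappa S\le1$, $32nh^2\kappa B^2\le1$ and $R^2\le8nN$. Then, with probability at least $1-\delta$, all bounded $\psi$ with $\nabla\psi=v_c$ satisfy*
$$|\bar\mu^n(\mathcal L\psi)|\le|c|\Big(\frac{2R}{\sqrt{\kappa N}\,T}+\frac{3\gamma h\kappa B^3R^2}{2N}\Big)+\frac{\gamma\operatorname{osc}\psi}T .$$

For any fixed $\kappa$ and $N$, the choice $h=n^{-3/5}$ is admissible for large $n$ and gives the error $O(n^{-1/5})$. A smaller learning rate gives a better bound. With $N=1$, $h=1$ and $\kappa=1/(32B^2n)$, the error after $n$ gradient evaluations is $O(\sqrt{\log n/n})$.

## 4. Examples

**Dissipative targets.** Suppose that (A1) holds on $\mathbb R^d$ and $\langle x,\nabla V(x)\rangle\ge\alpha|x|^2-\beta$ with $\alpha>0$ and $\beta\ge0$. Finite Gaussian mixtures with a common covariance are of this type. Take $\phi_1(x)=x/\sqrt{1+|x|^2}$. Then $g_\circ=-\phi_1/\alpha$ satisfies $\mathcal Ag_\circ\ge|x|-1-(d+\beta)/\alpha$, which is (A4).

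For $j\ge2$, take $\phi_j(x)=j^{-2}e^{-|x-z_j|^2}e_{l_j}$, where $(z_j,l_j)$ enumerates $\mathbb Q^d\times\{1,\dots,d\}$. Then (A2) holds. A continuous functional on $C_0^1(\mathbb R^d)$ that annihilates these Gaussians is a tempered distribution whose convolution with a Gaussian vanishes. Taking Fourier transforms shows that it is zero, so (A3) follows from the Hahn–Banach theorem. Hence one particle and this single model sample every such target exactly.

**Smooth targets on the torus.** Let $V\in C^\infty(\mathbb T^d)$, and use all features (3) with $a_k=|k|^{-d-3}$, ordered by $|k|$. Then (A2) and (A3) hold. For each smooth $f$, the equation $\mathcal L\psi=f-\pi(f)$ has a smooth solution, whose Fourier coefficients decay faster than any power. Theorem 3.6 therefore applies to every smooth observable with $\varepsilon=0$.

**Necessity of the hypotheses.** With $N=1$ and only the constant features $e_1,\dots,e_d$, system (1) is the heavy-ball equation $\ddot X=-\kappa\nabla V(X)-\kappa\gamma\dot X$. For $\gamma>0$ and strongly convex $V$, the particle converges to the mode. Some richness of the model is therefore needed.

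The null set in Theorem 3.5 cannot be removed either. Let $N=1$, let $V$ be even on $\mathbb T^d$, and use the features (3). If $X(0)=0$ and all cosine weights start at zero, then these weights stay zero and the particle never moves.

## 5. Conclusion

We showed that a velocity field trained simultaneously with the particles yields an asymptotically exact sampler, without noise, timescale separation or a growing number of particles. The proof replaces control of the score error by a bound on phase-space volume, and it also gives finite-time rates. Two questions remain open: whether exactness persists when hidden layers are trained, and whether it holds for almost every initial position when the weights start at zero.

# Appendix

## A. List of Notations

| Notation | Meaning |
|---|---|
| $\mathcal A$, $\mathcal L$ | Stein operator and Langevin generator |
| $v_\theta$, $\mathbb V$ | velocity model and finite span of the features |
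| $b_j$, $S$ | feature bounds and $\sup_x\sum_j\lvert\phi_j(x)\rvert^2$ |
| $\kappa$, $\gamma$, $\sigma^2$ | learning rate, coefficient of the quadratic term, initialization variance |
| $\lambda$, $\chi$ | $\kappa/N$ and $\sigma^{-2}-\lambda^{-1}$ |
| $\hat\mu_t$, $\bar\mu_T$ | empirical measure and its time average |
| $u(T)$ | $\theta(T)-\theta(0)$ |
| $\omega$ | $1+\lvert\nabla V\rvert$ |
| $\mathcal E_T$, $Z_T$ | particle averages of $\int_0^T\lvert\dot X_i\rvert^2dt$ and $\int_0^T(\omega(X_i)+\gamma\lvert\dot X_i\rvert)\,dt$ |
| $K$, $K_T$ | $\mathrm{KL}(p_0\Vert\pi^{\otimes N})$ and $K+\gamma\kappa ST$ |

## B. Technical Details

### B.1 Proof of Lemma 3.1

On the torus, lift the particles to $\mathbb R^d$. By (A2), $|v_\theta|$ and $\|\nabla v_\theta\|_F$ are at most $\|\theta\|_b$. Also,
$$|\mathcal A\phi_j|\le b_j\omega,\qquad|\nabla\mathcal A\phi_j|\le b_j(\omega+L),\qquad\omega(x)\le\omega(0)+L|x| .$$
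Let $\mathsf G$ be the vector field of (1). Its $j$th weight component has size and local Lipschitz constant $O(b_j)$, and $\sum_jb_j^2<\infty$. Hence $\mathsf G$ has linear growth on $\mathbb R^{dN}\times\Theta$ and is Lipschitz on bounded sets. The same holds for the truncated fields $\mathsf G^M$, with constants independent of $M$. This gives unique global solutions $z$ and $z^M$, bounded on $[0,T]$ uniformly in $M$.

Grönwall's inequality yields
$$\sup_{t\le T}\|z^M(t)-z(t)\|\le C\int_0^T\|\mathsf G^M(z(t))-\mathsf G(z(t))\|\,dt .$$
Since $\mathsf G^M\to\mathsf G$ pointwise, the right side tends to zero by dominated convergence. ∎

### B.2 Proof of Lemma 3.2

Substitute $v_\theta(X_i)=\dot X_i$ in the equation for $\theta_j$ and integrate:
$$u_j(T)=\frac\kappa N\sum_i\int_0^T\big[\mathcal A\phi_j(X_i)-\gamma\langle\phi_j(X_i),\dot X_i\rangle\big]\,dt .$$
The integrand is at most $b_j(\omega(X_i)+\gamma|\dot X_i|)$ in absolute value, which gives the first claim. Since $\sum_jb_j|c_j|<\infty$, we may multiply by $c_j$ and sum under the integral to obtain (2). If $v_c=\nabla\psi$, then $\langle v_c(X_i),\dot X_i\rangle=\frac d{dt}\psi(X_i)$. ∎

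### B.3 Proof of Lemma 3.3

Consider the $M$-truncation, with $M$ so large that $F$ depends only on the first $M$ weights. The other weights are constant and play no role. On $\mathbb X^N\times\mathbb R^M$ the field $\mathsf G^M$ is $C^1$ and complete, so its time-$T$ map $\Psi$ is a diffeomorphism. Define
$$U(x,\theta)=\sum_iV(x_i)+\frac{|\theta|^2}{2\lambda}.\tag{4}$$
Direct differentiation gives
$$\nabla\cdot\mathsf G^M=\sum_i\nabla\cdot v_\theta(x_i)-\gamma\lambda\sum_i\sum_{j\le M}|\phi_j(x_i)|^2$$
and
$$\langle\nabla U,\mathsf G^M\rangle=\sum_i\big[\langle\nabla V,v_\theta\rangle+\mathcal Av_\theta-\gamma|v_\theta|^2\big](x_i)=\sum_i\big[\nabla\cdot v_\theta-\gamma|v_\theta|^2\big](x_i).$$
The divergence of $v_\theta$ cancels in the difference. Since $\lambda N=\kappa$,
$$\nabla\cdot\mathsf G^M-\langle\nabla U,\mathsf G^M\rangle\ge\gamma\sum_i|v_\theta(x_i)|^2-\gamma\kappa S .$$
Integrating along a trajectory and using Liouville's formula, we get
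$$\log\det D\Psi(z)-U(\Psi z)+U(z)\ge\gamma N\mathcal E_T-\gamma\kappa ST.\tag{5}$$

The density $p$ of $\mathbb P_\sigma$ on $\mathbb X^N\times\mathbb R^M$ is proportional to $\exp(-U-\chi|\theta|^2/2)$. By change of variables,
$$\mathbb E\,F(\theta(0))=\int F(\Psi z)\,\frac{p(\Psi z)}{p(z)}\det D\Psi(z)\;p(z)\,dz .$$
Inserting (5) proves the lemma for the truncation.

Now let $M\to\infty$. By Lemma 3.1, $F(\theta^M(T))\to F(\theta(T))$ and $\mathcal E_T^M\to\mathcal E_T$ almost surely. The sum in the exponent is $\sum_ju_j^M(u_j^M+2\theta_j(0))$. By Lemmas 3.1 and 3.2, $|u_j^M|\le Cb_j$ with a random constant $C$ independent of $M$. Since $\theta(0)\in\Theta$, the sum converges to its untruncated version by dominated convergence. Fatou's lemma completes the proof. ∎

### B.4 Proof of Lemma 3.4

Here $\chi=0$. Take $F(\theta)=\exp(\langle\theta,W\theta\rangle/(4\lambda))$. Its Gaussian mean is $\det(I-W/2)^{-1/2}\le e^{\operatorname{tr}W/2}$. Set
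$$Y=\frac{\langle\theta(T),W\theta(T)\rangle}{4\lambda}+\gamma N\mathcal E_T\ge0 .$$
The initial law has relative entropy $K$ with respect to $\mathbb P_\sigma$. The Donsker–Varadhan inequality and Lemma 3.3 give
$$\mathbb E\,Y\le K+\log\mathbb E_{\mathbb P_\sigma}e^Y\le K_T+\tfrac12\operatorname{tr}W .$$
The choice $W=0$ proves the first claim. For the second,
$$\mathbb E\langle u,Wu\rangle\le2\,\mathbb E\langle\theta(T),W\theta(T)\rangle+2\,\mathbb E\langle\theta(0),W\theta(0)\rangle\le8\lambda K_T+6\lambda\operatorname{tr}W.\qquad∎$$

### B.5 Proof of Theorem 3.5

The measure $\pi^{\otimes N}$ is equivalent to Lebesgue measure, so it suffices to argue $\mathbb P_\sigma$-almost surely. The total variation distance between $\bar\mu_T$ and $\bar\mu_{\lfloor T\rfloor}$ is $O(1/T)$, so we may take $T$ to be an integer. Below, constants and asymptotic notation may depend on the initial condition.

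**Step 1: A growing cutoff.** Let $r(m)=\sum_{j>m}b_j^2$. Since $(b_j)$ is nonincreasing and summable,
$$m\,r(m)\le m\,b_m\sum_{j>m}b_j\to0 .$$
Hence $T\,r(\lceil\epsilon T\rceil)\to0$ for each fixed $\epsilon>0$. Letting $\epsilon$ decrease slowly enough, we obtain deterministic integers $m_T$ with
$$m_T\to\infty,\qquad m_T=o(T),\qquad T\,r(m_T)\to0 .$$
Define
$$A_T^2=\sum_{j\le m_T}\theta_j(T)^2,\qquad D_T=\sum_{j>m_T}\big(\theta_j(T)^2-\theta_j(0)^2\big),\qquad H_T=\gamma N\mathcal E_T+\frac{A_T^2}{4\lambda}.$$

**Step 2: An almost sure inequality.** Apply Lemma 3.3 to
$$F(\theta)=\exp\Big(\Big(\frac1{2\sigma^2}-\frac1{4\lambda}\Big)\sum_{j\le m_T}\theta_j^2\Big),\qquad\mathbb E\,F(\theta(0))=\Big(\frac{2\lambda}{\sigma^2}\Big)^{m_T/2}.$$
Since $\frac1{2\sigma^2}-\frac1{4\lambda}-\frac\chi2=\frac1{4\lambda}$, this gives
$$\mathbb E\exp\Big(H_T+\frac\chi2\sum_{j\le m_T}\theta_j(0)^2-\frac\chi2D_T\Big)\le e^{\gamma\kappa ST}\Big(\frac{2\lambda}{\sigma^2}\Big)^{m_T/2}.$$
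By Markov's inequality and the Borel–Cantelli lemma, almost surely the random variable on the left is eventually at most $T^2$ times the right side. The law of large numbers gives $\sum_{j\le m_T}\theta_j(0)^2=O(m_T)=o(T)$. Therefore, almost surely,
$$H_T\le\gamma\kappa ST+o(T)+\frac{|\chi|}2|D_T|.\tag{6}$$
Fix an initial condition with $\theta(0)\in\Theta$ for which (6) holds. The rest of the proof is deterministic.

**Step 3: Absorbing the tail.** By Lemma 3.2, the choice of $m_T$, and $Z_T\ge T$,
$$|D_T|\le\kappa^2r(m_T)Z_T^2+2\kappa Z_T\sum_{j>m_T}b_j|\theta_j(0)|=o(1)\,\frac{Z_T^2}T.\tag{7}$$
Next we bound $Z_T$. The Cauchy–Schwarz inequality gives $\frac1N\sum_i\int_0^T|\dot X_i|\,dt\le\sqrt{T\mathcal E_T}$. Also, every finitely supported $c$ satisfies, for large $T$,
$$|\langle c,u(T)\rangle|\le C_c(1+A_T).\tag{8}$$
If $\mathbb X=\mathbb R^d$, apply (2) to the bounded field $g_\circ$ of (A4). Together with (8), this yields
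$$T\int|x|\,d\bar\mu_T\le C\big(T+A_T+\gamma\sqrt{T\mathcal E_T}\big).\tag{9}$$
Since $\omega$ grows at most linearly, $Z_T$ obeys a bound of the same form. On the torus this bound on $Z_T$ is immediate, because $\omega$ is bounded.

In both cases $Z_T^2/T\le C(T+H_T)$. Now (6) and (7) give
$$H_T\le\gamma\kappa ST+o(1)\,(T+H_T).$$
As $H_T$ is finite, $H_T=O(T)$. Consequently
$$A_T=O(\sqrt T),\qquad Z_T=O(T).$$
The family $(\bar\mu_T)$ is tight, by (9) on $\mathbb R^d$ and by compactness on the torus.

**Step 4: Identifying the limit.** Fix $\psi\in C_c^\infty$ and $\varepsilon>0$, and let $g=v_c$ be given by (A3). Replacing $g$ by $\nabla\psi$ in the two integrals of (2) costs at most $\varepsilon Z_T/T$ in total. Using (8),
$$|\bar\mu_T(\mathcal L\psi)|\le\frac{C_c(1+A_T)}{\kappa T}+\frac{\gamma\operatorname{osc}\psi}T+\varepsilon\,\frac{Z_T}T .$$
Let $T\to\infty$ and then $\varepsilon\to0$. We obtain $\bar\mu_T(\mathcal L\psi)\to0$.

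The function $\mathcal L\psi$ is bounded and continuous. So every weak limit point $\mu$ is a probability measure with $\mu(\mathcal L\psi)=0$ for all $\psi\in C_c^\infty$. By Fact 2.1, $\mu=\pi$. ∎

### B.6 Proof of Theorem 3.6

For finitely supported $c\ne0$, Lemma 3.4 with $W=cc^\top/|c|^2$ gives
$$\mathbb E\langle c,u(T)\rangle^2\le8\lambda(K_T+1)|c|^2 .$$
Since $u(T)\in\ell^2$, Fatou's lemma extends this to all $c\in\ell^2$. Moreover,
$$\frac{8\lambda(K_T+1)}{\kappa^2T^2}=\frac{8\gamma S}{NT}+\frac{8(K+1)}{\kappa NT^2}.$$
The theorem follows from Lemma 3.2 and the triangle inequality. When $\gamma=0$, the last term of (2) vanishes whether or not $v_c$ is a gradient. ∎

### B.7 Proof of Theorem 3.7

**Upper bound.** Let $f$ be 1-Lipschitz with $\pi(f)=0$. The constants below do not depend on $f$. By the Lax–Milgram theorem, $\mathcal L\psi=f$ has a mean-zero solution with $\|\psi\|_{H^1}\le C$. It satisfies
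$$\Delta\psi=f+\langle\nabla V,\nabla\psi\rangle .$$
Apply the Calderón–Zygmund estimate $\|\psi\|_{W^{2,p}}\le C_p\|\Delta\psi\|_{L^p}$, valid for $1<p<\infty$, and the Sobolev embedding finitely many times. This gives $\|\nabla\psi\|_\infty+\|\psi\|_{H^2}\le C$. Since $f$ and $\nabla V$ are Lipschitz, $\Delta\psi$ is then bounded in $H^1$, so $\|\psi\|_{H^3}\le C$.

Let $J$ be the product Jackson kernel. It is a nonnegative trigonometric polynomial of degree at most $\Lambda$ in each variable, with $\int J=1$ and $\int|y|J(y)\,dy\le C/\Lambda$. For $\psi_\Lambda=J*\psi$,
$$\mathcal L\psi_\Lambda(x)-f(x)=(J*f-f)(x)+\int J(y)\big\langle\nabla V(x-y)-\nabla V(x),\nabla\psi(x-y)\big\rangle\,dy .$$
Hence $\sup|\mathcal L\psi_\Lambda-f|\le C/\Lambda$. Also $\operatorname{osc}\psi_\Lambda\le C$.

Write $a_k^2=|k|^{-3}/\zeta$, where $\zeta=\sum_k|k|^{-3}\le C\Lambda^{d-3}$ because $d\ge4$. Let $k_j$ be the frequency of the $j$th feature. We have $\nabla\psi_\Lambda=v_c$ for some $c$. The Fourier multipliers of $J$ are at most one in modulus, so Parseval's identity gives
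$$\sum_j|k_j|\,c_j^2=\zeta\sum_j|k_j|^4a_{k_j}^2c_j^2\le C\zeta\,\|\psi\|_{H^3}^2\le C\Lambda^{d-3}.$$
Now use Lemma 3.2 and the Cauchy–Schwarz inequality, and take the supremum over $f$:
$$\mathcal W_1(\bar\mu_T,\pi)\le\frac C\Lambda+\frac{C\gamma}T+\frac{C\Lambda^{(d-3)/2}}{\kappa T}\Big(\sum_j\frac{u_j(T)^2}{|k_j|}\Big)^{1/2}.$$
Apply Lemma 3.4 with $W=\operatorname{diag}(1/|k_j|)$, whose trace is at most $C\Lambda^{d-1}$. Then
$$\mathbb E\,\mathcal W_1(\bar\mu_T,\pi)\le C\Big(\frac1\Lambda+\frac\gamma T+\frac{\Lambda^{(d-3)/2}\sqrt{K_T+\Lambda^{d-1}}}{\sqrt{\kappa N}\,T}\Big).$$
Since $K_T=O(T)$ and $\Lambda^{d-1}\asymp T$, the right side is $O(T^{-1/(d-1)})$.

The total length of the paths is at most $N\sqrt{T\mathcal E_T}$. By Lemma 3.4, its mean is at most $\sqrt{NTK_T/\gamma}=O(T)$.

**Lower bound.** Let $\mu$ be carried by $N$ curves of total length $l$, and let $0<s\le1$. The curves are covered by at most $N+l/s$ balls of radius $s$. Their $s$-neighborhood is covered by the same number of balls of radius $2s$, so it has $\pi$-mass at most $C(N+l)s^{d-1}$.

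This mass is at most $1/2$ for $s=2c_0(N+l)^{-1/(d-1)}$ with $c_0$ small enough. At least half of the mass of $\pi$ must then travel a distance $s$, so
$$\mathcal W_1(\mu,\pi)\ge s/2=c_0(N+l)^{-1/(d-1)} .$$
The right side is convex in $l$, and Jensen's inequality finishes the proof. ∎

### B.8 Proof of Theorem 3.9

**Lemma B.1.** *Let $a\in\mathbb R^m$ satisfy $B|a|\le1/2$. Then $x\mapsto x+v_a(x)$ is a diffeomorphism of $\mathbb X$, and*
$$\log\det(I+\nabla v_a(x))-V(x+v_a(x))+V(x)\ge\mathcal Av_a(x)-B^2|a|^2.\tag{10}$$
*Consequently, $\pi(e^{\mathcal Av_a})\le e^{B^2|a|^2}$.*

*Proof.* Both $|v_a|^2$ and $\|\nabla v_a\|_F^2$ are at most $|a|^2\sum_jb_j^2$. Thus $v_a$ is $\frac12$-Lipschitz, and the map is a diffeomorphism. For a matrix $A$ with $\|A\|_{\rm op}\le1/2$, the power series of the logarithm and the bound $|\operatorname{tr}A^p|\le2^{2-p}\|A\|_F^2$ for $p\ge2$ give
$$\log\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2 .$$
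By (A1), $V(x+v_a)-V(x)\le\langle\nabla V,v_a\rangle+\frac L2|v_a|^2$. These two inequalities give (10). By change of variables, the exponential of the left side of (10) has $\pi$-integral one, which proves the last claim. ∎

*Proof of Theorem 3.9.* Put $\rho=\sqrt\lambda R$. The hypotheses imply $h^2B^2\rho^2\le R^2/(32nN)\le1/4$. Let $\mathbb Q=\pi^{\otimes N}\otimes\mathcal N(0,\lambda I_m)$, whose density is proportional to $e^{-U}$ with $U$ as in (4). Let $\Psi(x,\theta)=(x',\theta')$ be one iteration, and let $\mathcal D=\{(x,\theta):|\theta'|\le\rho\}$.

**Step 1: One iteration.** The ascent step is
$$\theta'=(I-h\kappa\gamma\,\Gamma_x)\theta+h\lambda\sum_i\big(\mathcal A\phi_j(x_i)\big)_{j\le m},\qquad(\Gamma_x)_{jl}=\frac1N\sum_i\langle\phi_j(x_i),\phi_l(x_i)\rangle .$$
The matrix $\Gamma_x$ is positive semidefinite with trace at most $S$. Since $h\kappa\gamma S\le1/2$, this step is invertible, and its log-Jacobian is at least $-2h\gamma\kappa S$.

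Next, $-\langle v_{\theta'},v_\theta\rangle\le\frac14|v_{\theta'}-v_\theta|^2\le\frac S4|\theta'-\theta|^2$, and $h\gamma NS/4\le1/(2\lambda)$. Therefore
$$\frac{|\theta'|^2-|\theta|^2}{2\lambda}=h\sum_i\big[\mathcal Av_{\theta'}-\gamma\langle v_{\theta'},v_\theta\rangle\big](x_i)-\frac{|\theta'-\theta|^2}{2\lambda}\le h\sum_i\mathcal Av_{\theta'}(x_i).$$
On $\mathcal D$, Lemma B.1 with $a=h\theta'$ applies to the move of each particle. Thus $\Psi$ is injective on $\mathcal D$. When we combine the two half-steps, the terms $h\mathcal Av_{\theta'}(x_i)$ cancel, leaving
$$\log\det D\Psi-U\circ\Psi+U\ge-\eta\quad\text{on }\mathcal D,\qquad\eta=2h\gamma\kappa S+h^2\kappa B^2R^2 .$$
By change of variables, every Borel set $E$ satisfies
$$\mathbb Q(\mathcal D\cap\Psi^{-1}E)\le e^\eta\,\mathbb Q(E).\tag{11}$$

**Step 2: The complement of $\mathcal D$.** Let $w$ be a unit vector and $s=\rho/4$. Integrate first over $\theta$, using $\|I-h\kappa\gamma\Gamma_x\|_{\rm op}\le1$. Then integrate over $x$, using Lemma B.1 with $a=hsw$. This gives
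$$\mathbb E_{\mathbb Q}\,e^{s\langle w,\theta'\rangle/\lambda}\le e^{s^2/(2\lambda)}\,e^{Nh^2s^2B^2}\le e^{s^2/\lambda}.$$
Hence $\mathbb Q(\langle w,\theta'\rangle>\rho/2)\le e^{-R^2/16}$. The unit sphere has a $\frac12$-net of at most $5^m$ points, so
$$\mathbb Q(\mathcal D^c)\le e^{2m-R^2/16}.$$
The same argument gives the same bound for $\mathbb P(|\theta^0|>\rho)$.

**Step 3: The weights stay bounded.** Let $\tau$ be the first $k$ with $|\theta^k|>\rho$. By (11) and induction,
$$\mathbb P\big(\tau>k,\ (X^k,\theta^k)\in E\big)\le e^{K_\infty+k\eta}\,\mathbb Q(E).$$
Taking $E=\mathcal D^c$ bounds $\mathbb P(\tau=k+1)$. Since $n\eta\le2\gamma\kappa ST+R^2/32$,
$$\mathbb P(\tau\le n)\le(n+1)\exp\big(K_\infty+2\gamma\kappa ST+2m-R^2/32\big)=\delta .$$

**Step 4: The error.** Assume $\tau>n$. Summing the ascent steps gives
$$T\bar\mu^n(\mathcal L\psi)=\frac{\langle c,\theta^n-\theta^0\rangle}\kappa+\frac\gamma N\sum_i\sum_{k=0}^{n-1}h\big\langle\nabla\psi(X_i^k),v_{\theta^k}(X_i^k)\big\rangle .$$
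For $k\ge1$ we have $X_i^k=X_i^{k-1}+hv_{\theta^k}(X_i^{k-1})$. By Lemma B.1, we can define $X_i^{-1}$ so that this also holds for $k=0$.

Each move has length at most $hB\rho$. The field $v_{\theta^k}$ is $B\rho$-Lipschitz, and $\nabla\psi$ is bounded by $B|c|$ and is $B|c|$-Lipschitz. Taylor's formula at $X_i^k$ therefore gives
$$\Big|h\big\langle\nabla\psi(X_i^k),v_{\theta^k}(X_i^k)\big\rangle-\psi(X_i^k)+\psi(X_i^{k-1})\Big|\le\tfrac32h^2B^3\rho^2|c| .$$
The values of $\psi$ telescope, so
$$|\bar\mu^n(\mathcal L\psi)|\le\frac{2\rho|c|}{\kappa T}+\frac{\gamma\operatorname{osc}\psi}T+\frac32\gamma hB^3\rho^2|c| .$$
Substituting $\rho^2=\kappa R^2/N$ proves the theorem. ∎
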